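\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Viscosity Characterization for Deterministic Minimax Impulse Control in Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of El Asri's theorem that the value function of a minimax impulse control problem with unbounded data is continuous and is the only viscosity solution of an Isaacs quasi-variational inequality. The data are continuous, the dynamics and jumps are Lipschitz in the state with linear growth, the costs are bounded from below, and each impulse costs at least a fixed positive amount. Uniqueness is proved among all continuous functions bounded from below, with no growth condition. For continuity and existence we also assume that the jump and its cost are continuous in time and state uniformly in the impulse, on compact sets. The original statement omits this uniformity in time, and an example shows that it is false without it.
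\end{abstract}

\noindent{\bf Keywords}: Impulse control; Differential games; Quasi-variational inequality; Viscosity solution; Comparison principle

\section{Introduction}

This paper concerns a finite horizon game in which a minimizer acts by impulses and a maximizer steers an ordinary differential equation.

The link between impulse control and quasi-variational inequalities (QVIs) is due to Bensoussan and Lions \cite{BL}. Barles \cite{B} treated deterministic problems by viscosity solutions, and Yong \cite{Y} treated games of impulse against continuous control. El Farouq, Barles and Bernhard \cite{EBB} solved the finite horizon minimax problem for bounded data. El Asri \cite{EA} (see also \cite{EA2}) allowed unbounded data and an impulse cost that depends on the state. His theorem says that the value function is continuous and is the unique viscosity solution of the QVI that is bounded from below and has linear growth \cite[Theorems 3--5]{EA}. Perninge \cite{P} proved a stochastic counterpart, for a compact set of impulses and jumps that do not increase the norm of large states. Related comparison theorems for unbounded solutions are due to Barles, Dharmatti and Ramaswamy \cite{BDR}, who also work with functions bounded from below, and to Zhou, Feng and Yong \cite{ZFY}.

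Our purpose is to give a simpler proof of El Asri's theorem. It rests on two changes of variable.

The first rescales $[t,T]$ to $[0,1]$. All initial points then share one set of strategies, and the value function is locally an inf-sup of an equicontinuous family. A single estimate gives continuity in time, continuity in space and the terminal condition. It replaces the two semicontinuity arguments and the terminal lemma of \cite{EA}, and it needs no limit in the number of impulses, as is taken in \cite{EA,EA2,P}.

The second replaces a subsolution $u$ by $U=\frac{1-\lambda}{\lambda}\tanh(\lambda u)$, which is bounded and is a strict subsolution of both branches of the QVI. Wherever $U-w$ is close to its supremum, a supersolution $w$ then lies strictly below its obstacle. The impulses thus disappear \emph{before} any penalization is introduced. In \cite{EA,EA2,ZFY} the obstacle is examined at the maximum point of a penalized function, so that the penalty has to be controlled across a jump. That step is absent here, and so is any growth condition on the solutions.

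We prove uniqueness under weaker hypotheses than \cite{EA} and in a larger class. The continuity statement of \cite{EA} needs a correction: it is false as printed, because the data are not required to be continuous in time uniformly in the impulse (Example \ref{ex}). We prove continuity and the viscosity property under that requirement, called (U) below.

The ingredients are classical. The rescaling of time is used for American options in \cite{JLL}, and the bound on the number of impulses appears in \cite{EBB,EA}. Our transform combines Kru\v{z}kov's bounded change of unknown (see \cite{BCD}) with the factor $1-\lambda$ that is customary in impulse control \cite{B,I,BDR,EA}. Sections 3.1 and 4 follow the usual dynamic programming route \cite{ES,EBB}, and the doubling of variables is that of Crandall and Lions \cite{CL}. No result from these works is assumed.

Section 2 describes the game and the hypotheses. Section 3 contains the dynamic programming inequalities and the continuity theorem. Section 4 shows that the value function solves the QVI, and Section 5 proves uniqueness.

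\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}

Let $Q=[0,T]\times\R^m$ and $Q_R=\{(t,x)\in Q:|x|\le R\}$. Let $\K\subset\R^m$ be nonempty and compact, and let $\Xi$ be any nonempty set of impulses; in \cite{EA}, $\Xi=\R^m\setminus\{0\}$.

Starting from $(t,x)\in Q$, the maximizer chooses $\tau$ in the set $\Omega_t$ of measurable maps $[t,T]\to\K$. An impulse control is a finite, possibly empty, list $a=(t_k,\xi_k)_k$ with $t\le t_1\le t_2\le\dots\le T$ and $\xi_k\in\Xi$. The state starts at $x$ and obeys $\dot y(s)=f(s,y(s),\tau(s))$ between impulses. The $k$th impulse moves it from its current position $y_k$ to $y_k+g(t_k,y_k,\xi_k)$. The pay-off is
\[
J(t,x,a,\tau)=\int_t^T\psi(s,y(s),\tau(s))\,ds+\sum_k C(t_k,y_k,\xi_k)+G(y(T)),
\]
where $y(T)$ is the state after all impulses. Infinitely many impulses would cost $+\infty$ under (A3) below, so nothing is lost by taking finite lists.

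\begin{definition}
A map $\varphi$ from $\Omega_t$ to impulse controls is a \emph{non-anticipative strategy} if, for every $s\in[t,T]$, the equality $\tau_1=\tau_2$ on $[t,s)$ implies that $\varphi(\tau_1)$ and $\varphi(\tau_2)$ have the same list of impulses in $[t,s]$. These maps form the set $\A_t$.
\end{definition}

The value function is
\[
v(t,x)=\inf_{\varphi\in\A_t}\ \sup_{\tau\in\Omega_t}J(t,x,\varphi(\tau),\tau),\qquad (t,x)\in Q.
\]

\subsection{Assumptions}

The following three hypotheses are in force throughout.
\begin{itemize}
\item[(A1)] The functions $f,\psi,G$ are continuous, and $g(\cdot,\cdot,\xi)$, $C(\cdot,\cdot,\xi)$ are continuous on $Q$ for each $\xi\in\Xi$.
\item[(A2)] For some $L>0$, the maps $f$ and $g$ are $L$-Lipschitz in $x$ and are bounded in norm by $L(1+|x|)$.
\item[(A3)] The functions $\psi$ and $G$ are bounded from below, and $C\ge\alpha$ for some $\alpha>0$.
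\end{itemize}
They follow from the hypotheses of \cite{EA}, which we read, as the proofs there do, as including uniform continuity of $\psi$ and $C$ in the state. The next hypothesis is used only where it is named.
\begin{itemize}
\item[(U)] The functions $g(\cdot,\cdot,\xi)$ and $C(\cdot,\cdot,\xi)$, $\xi\in\Xi$, are equicontinuous on each $Q_R$.
\end{itemize}
What (U) adds to \cite{EA} is that continuity in $t$ be uniform in $\xi$. This is no restriction if $g$ and $C$ do not depend on $t$, or if they are jointly continuous and $\Xi$ is compact. It cannot be omitted for either function.

\begin{example}\label{ex}
Take $m=1$, $T=2$, $\Xi=\R\setminus\{0\}$, $f=\psi=0$, $G(x)=|x|$, and put $\gamma(t,\xi)=\min\{1,|\xi|(1-t)^+\}$. Let $g=-\gamma x$ and $C=1$. All the hypotheses of \cite{EA} hold. Before time $1$, a large impulse sends the state to $0$ at cost $1$. From time $1$ on, impulses have no effect. Hence $v(t,2)=1$ for $t<1$, whereas $v(1,2)=2$. The choice $g=-x$, $C=2-\gamma$ gives the same discontinuity.
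\end{example}

Adding a constant $c$ to $\psi$ and to $G$ adds $c(1+T-t)$ to $v$. The same substitution preserves sub- and supersolutions of the QVI \eqref{qvi} below, and its terminal condition. We may therefore assume that
\begin{equation}\label{norm}
\psi\ge1,\qquad G\ge0.
\end{equation}

\subsection{Admissible strategies}

By (A2) and Gronwall's lemma, a trajectory with at most $n$ impulses satisfies
\begin{equation}\label{growth}
1+|y|\le e^{LT}(1+L)^n(1+|x|).
\end{equation}

\begin{proposition}\label{count}
The function $v$ is nonnegative and locally bounded, and it has linear growth if $\psi$ and $G$ do. For each $R$ there is an $n$ such that, on $Q_R$, the infimum defining $v$ may be restricted to strategies that never use more than $n$ impulses.
\end{proposition}

\begin{proof}
Clearly $v\ge0$. On $Q_R$, the strategy without impulses costs at most $M_R=T\max\psi+\max G$, the maxima being taken over states of norm at most $e^{LT}(1+R)$. This gives the upper bounds. A strategy that answers some $\tau$ with more than $M_R/\alpha$ impulses costs more than $M_R$, and can be discarded.
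\end{proof}

Several impulses may occur at one instant. Let $E$ be the set of nonempty finite strings of elements of $\Xi$. For $\xi\in E$, write $g(t,x,\xi)$ and $C(t,x,\xi)$ for the total displacement and total cost of executing $\xi$ from $x$ at time $t$. Both are continuous in $(t,x)$, and $C\ge\alpha$.

\begin{definition}
For $u:Q\to\R$, set
\[
N[u](t,x)=\inf_{\xi\in E}\big[u(t,x+g(t,x,\xi))+C(t,x,\xi)\big].
\]
The same infimum over single impulses $\xi\in\Xi$ is denoted by $N_1[u]$. Thus $N[u]\le N_1[u]$.
\end{definition}

\section{The value function}

\subsection{Dynamic programming principle}

We need the principle only up to the first impulse. Fix $(t,x)$, let $y^\tau$ be the trajectory from $(t,x)$ without impulses, and put
\[
I_s^\tau[u]=\int_t^s\psi(r,y^\tau(r),\tau(r))\,dr+u(s,y^\tau(s)).
\]

\begin{proposition}\label{dpp}
For $t<s\le T$:
\begin{itemize}
\item[(a)] $v(t,x)\le N[v](t,x)$;
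\item[(b)] $v(t,x)\le\sup_{\tau\in\Omega_t} I_s^\tau[v]$;
\item[(c)] $v(t,x)\ge\min\big\{I_s^\tau[v],\ \inf_{t\le r\le s}I_r^\tau[N_1[v]]\big\}$ for every $\tau\in\Omega_t$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), execute $\xi\in E$ at time $t$, and then follow an $\eps$-optimal strategy for $(t,x+g(t,x,\xi))$. For (b), choose an $\eps$-optimal strategy $\varphi_z$ for each point $(s,z)$, and answer $\tau$ with $\varphi_{y^\tau(s)}(\tau|_{[s,T]})$. Both strategies are non-anticipative, and $\eps>0$ is arbitrary.

For (c), fix $\varphi\in\A_t$. Let $r$ be the first impulse time of $\varphi(\tau)$ in $[t,s]$, or $r=s$ if there is none. For $\tau'\in\Omega_r$, let $\varphi'(\tau')$ be the answer of $\varphi$ to the control equal to $\tau$ on $[t,r)$ and to $\tau'$ on $[r,T]$. Every list $\varphi'(\tau')$ agrees with $\varphi(\tau)$ on $[t,r]$, and $\varphi'\in\A_r$.

If $\varphi(\tau)$ has no impulse in $[t,s]$, taking the supremum over $\tau'$ shows that $\varphi$ costs at least $I_s^\tau[v]$. Otherwise all the lists $\varphi'(\tau')$ begin with the same impulse $(r,\xi)$. Deleting it leaves a strategy in $\A_r$, played from $y^\tau(r)+g(r,y^\tau(r),\xi)$. So $\varphi$ costs at least $I_r^\tau[N_1[v]]$. Now take the infimum over $\varphi$.
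\end{proof}

\subsection{Continuity of the value function}

\begin{theorem}\label{cont}
Under (A1)--(A3) and (U), $v$ is continuous on $[0,T]\times\R^m$.
\end{theorem}

\begin{proof}
Fix $R$ and take $n$ from Proposition \ref{count}. Put $\sigma_t(r)=t+(T-t)r$ for $r\in[0,1]$. Given a control $\tau$ and an impulse control $a=(r_k,\xi_k)_k$, both on $[0,1]$, let $z$ start at $x$, obey
\[
\dot z(r)=(T-t)f(\sigma_t(r),z(r),\tau(r)),
\]
and jump at time $r_k$ from its current position $z_k$ by $g(\sigma_t(r_k),z_k,\xi_k)$. Set
\[
\hat J(t,x,a,\tau)=(T-t)\int_0^1\psi(\sigma_t(r),z(r),\tau(r))\,dr+\sum_kC(\sigma_t(r_k),z_k,\xi_k)+G(z(1)).
\]
Let $\hat\A$ be the set of non-anticipative strategies on $[0,1]$ that never use more than $n$ impulses. Then
\begin{equation}\label{rescaled}
v(t,x)=\inf_{\varphi\in\hat\A}\ \sup_\tau\hat J(t,x,\varphi(\tau),\tau)\qquad\text{for all }(t,x)\in Q_R.
\end{equation}
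For $t<T$ this is the substitution $s=\sigma_t(r)$. For $t=T$, the pay-off $\hat J(T,x,a,\tau)$ depends only on the string of impulses in $a$, and both sides are its infimum over strings of length $0,\dots,n$.

It remains to show that the functions $\hat J(\cdot,\cdot,a,\tau)$ are equicontinuous on $Q_R$ when $a$ has at most $n$ impulses. By \eqref{growth}, the trajectories stay in a fixed $Q_{R'}$. On that set, let $B$ bound $|f|$ and $\psi$, and let $\omega$ be a nondecreasing modulus of continuity of $f,g,\psi,C,G$ in $(t,x)$, valid for all $\tau\in\K$ and $\xi\in\Xi$.

Let $z,z'$ correspond to $(t,x),(t',x')\in Q_R$ and to the same $(a,\tau)$. Put $h=|t-t'|$, so that $|\sigma_t-\sigma_{t'}|\le h$. Between impulses,
\[
|\dot z-\dot z'|\le LT|z-z'|+T\omega(h)+Bh,
\]
and an impulse turns $|z-z'|$ into at most $(1+L)|z-z'|+\omega(h)$. By Gronwall's lemma,
\[
|z-z'|\le\kappa:=e^{LT}(1+L)^n\big(|x-x'|+Bh+(T+n)\omega(h)\big).
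\]
The two pay-offs therefore differ by at most $Bh+(T+n+1)\,\omega(h+\kappa)$. By \eqref{rescaled}, so do $v(t,x)$ and $v(t',x')$.
\end{proof}

For $t=t'$ this proof uses only a modulus of continuity in $x$. Continuity of $v$ in $x$ therefore holds under the hypotheses of \cite{EA} without (U).

\subsection{Terminal value}

A strategy in $\A_T$ is just a string of impulses, possibly empty. Hence
\[
v(T,x)=G_1(x):=\min\{G(x),N[G](T,x)\}.
\]
Under (U), Theorem \ref{cont} shows that $v(t,\cdot)\to G_1$ locally uniformly as $t\to T$.

\section{Viscosity characterization of the value function}

For $p=(t,x)\in Q$ and $\zeta\in\R^m$, let $H(p,\zeta)=\max_{\tau\in\K}[\zeta\cdot f(p,\tau)+\psi(p,\tau)]$. With $D$ the gradient in $x$, the Isaacs QVI is
\begin{equation}\label{qvi}
\max\big\{-u_t-H(t,x,Du),\ u-N[u]\big\}=0\qquad\text{in }[0,T)\times\R^m.
\end{equation}

\begin{definition}
A continuous function $u:Q\to\R$ is a \emph{viscosity subsolution} (resp.\ \emph{supersolution}) of \eqref{qvi} if
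\[
\max\big\{-\chi_t(p)-H(p,D\chi(p)),\ u(p)-N[u](p)\big\}\le0\quad(\text{resp.}\ \ge0)
\]
whenever $p\in[0,T)\times\R^m$, $\chi$ is smooth near $p$, and $u-\chi$ has a local maximum (resp.\ minimum) at $p$ relative to $Q$. It is a \emph{viscosity solution} if it is both and $u(T,\cdot)=G_1$.
\end{definition}

The next proof works for all $C^1$ test functions, and Section 5 uses only $C^\infty$ ones. The choice of test class therefore does not affect our results.

\begin{theorem}\label{visc}
Under (A1)--(A3) and (U), $v$ is a viscosity solution of \eqref{qvi}.
\end{theorem}

\begin{proof}
Let $p=(t,x)$ with $t<T$, and let $\chi$ be $C^1$ near $p$ with $\chi(p)=v(p)$. Since $y^\tau(s)=x+O(s-t)$ uniformly in $\tau$, the chain rule gives
\begin{equation}\label{chain}
I_s^\tau[\chi]-v(p)=\int_t^s\big[\chi_t(p)+D\chi(p)\cdot f(p,\tau(r))+\psi(p,\tau(r))\big]dr+o(s-t)
\end{equation}
as $s\downarrow t$, uniformly in $\tau$.

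Suppose that $v\le\chi$ near $p$. Proposition \ref{dpp}(b) gives $v(p)\le\sup_\tau I_s^\tau[\chi]$ for $s$ near $t$, so $\chi_t(p)+H(p,D\chi(p))\ge0$ by \eqref{chain}. Together with Proposition \ref{dpp}(a), this is the subsolution property.

Suppose that $v\ge\chi$ near $p$. There is nothing to prove unless $v(p)<N_1[v](p)$. By (A2), (U) and Theorem \ref{cont}, $N_1[v]$ is the infimum of a locally equicontinuous family, so it is continuous. Fix a constant control $\tau$. Then $I_r^\tau[N_1[v]]\to N_1[v](p)$ as $r\downarrow t$, so for $s$ near $t$ the second entry of the minimum in Proposition \ref{dpp}(c) exceeds $v(p)$. Hence $v(p)\ge I_s^\tau[v]\ge I_s^\tau[\chi]$. As $\tau\in\K$ is arbitrary, \eqref{chain} gives $\chi_t(p)+H(p,D\chi(p))\le0$.
\end{proof}

\section{Uniqueness of the solution of the quasi-variational inequality}

Hypothesis (U) plays no part in the comparison principle.

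\begin{theorem}\label{comp}
Assume (A1)--(A3). Let $u$ be a subsolution and $w$ a supersolution of \eqref{qvi}. If $w$ is bounded from below and $u(T,\cdot)\le w(T,\cdot)$, then $u\le w$ on $Q$.
\end{theorem}

\begin{proof}
Enlarging the constant $c$ used for \eqref{norm}, we may assume that $w\ge0$. We first note, as in \cite[Lemma 2.1]{ZFY}, that
\begin{equation}\label{obst}
u(t,x)\le u(t,x+g(t,x,\xi))+C(t,x,\xi)\qquad\text{for all }t<T,\ x\in\R^m,\ \xi\in E.
\end{equation}
By definition this holds wherever some $u-\chi$ has a local maximum. Such points are dense: maximize $u-k|\cdot-p|^2$ on a compact neighborhood of $p$ and let $k\to\infty$. For fixed $\xi$ both sides of \eqref{obst} are continuous, so it holds everywhere.

\medskip\noindent
{\bf Step 1: a bounded strict subsolution.} For $0<\lambda<1$ put
\[
\theta(r)=\frac{1-\lambda}{\lambda}\tanh(\lambda r),\qquad U=\theta(u).
\]
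Then $|\theta|\le1/\lambda$ and $0<\theta'\le1-\lambda$. Since $\theta(r)\to r$ as $\lambda\to0$, it suffices to prove that $U\le w$. At time $T$ we have $U\le\theta(w)\le w$.

Applying $\theta$ to \eqref{obst} gives $U(t,x)\le U(t,x+g)+(1-\lambda)C$. Since $C\ge\alpha$,
\begin{equation}\label{strictN}
U+\lambda\alpha\le N[U]\qquad\text{for }t<T.
\end{equation}
Next let $U-\chi$ have a local maximum at $p\in[0,T)\times\R^m$, normalized so that $\chi(p)=U(p)$. Then $u-\theta^{-1}\circ\chi$ has a local maximum at $p$. With $\mu=\theta'(u(p))$, some $\tau\in\K$ therefore satisfies $\chi_t+D\chi\cdot f+\mu\psi\ge0$ at $p$. Since $(1-\mu)\psi\ge\lambda$,
\begin{equation}\label{strictH}
\chi_t(p)+H(p,D\chi(p))\ge\lambda.
\end{equation}

\medskip\noindent
{\bf Step 2: removing the obstacle.} The number $d=\sup_Q(U-w)$ is at most $1/\lambda$. Suppose that $d>0$, and put
\[
d_0=\max\{0,d-\lambda\alpha\}<d,\qquad \mathcal O=\{p\in Q:\ U(p)-w(p)>d_0\}.
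\]
The set $\mathcal O$ does not meet $\{t=T\}$. Since $w\ge U-d$ on all of $Q$, \eqref{strictN} gives
\[
N[w]\ge N[U]-d\ge U+\lambda\alpha-d>w\qquad\text{on }\mathcal O.
\]
So whenever $w-\chi$ has a local minimum at a point $q\in\mathcal O$,
\begin{equation}\label{superH}
\chi_t(q)+H(q,D\chi(q))\le0.
\end{equation}

\medskip\noindent
{\bf Step 3: doubling the variables.} What remains is the standard argument for an equation without impulses. Let $\rho(x)=\log(1+|x|^2)$, so that $|D\rho\cdot f|\le3L$. Fix $\beta>0$ so small that $3L\beta<\lambda$ and $M:=\sup_Q(U-w-\beta\rho)>d_0$. For $0<\eta\le\eps\le1$ and $p=(t,x)$, $q=(s,y)$ in $Q$, set
\[
\Phi(p,q)=U(p)-w(q)-\beta\rho(x)-\frac{|x-y|^2}{2\eps}-\frac{|t-s|^2}{2\eta}.
\]
Then $\sup\Phi\ge M>0$. Where $\Phi\ge0$, each of the three penalties is at most $1/\lambda$. Thus $\Phi$ attains its maximum at some $(p,q)\in Q_R\times Q_R$, with $R$ independent of $\eps$ and $\eta$. Since $|t-s|^2\le2\eta/\lambda$ and $f$ is uniformly continuous on $Q_R\times\K$, we can choose $\eta=\eta(\eps)$ so small that
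\[
|f(p,\tau)-f(q,\tau)|\le L|x-y|+\eps\qquad\text{for all }\tau\in\K.
\]

Let $\eps\to0$. Then $|p-q|\to0$, so $U(p)-U(q)\to0$ and $w(p)-w(q)\to0$. As $U(p)-w(q)\ge M>d_0$, both $p$ and $q$ lie in $\mathcal O$ for small $\eps$. Moreover $|x-y|^2/\eps\to0$, because
\[
M\le\Phi(p,q)\le M+w(p)-w(q)-\frac{|x-y|^2}{2\eps}.
\]
Put $b=(t-s)/\eta$ and $\zeta=(x-y)/\eps$. Freezing $q$, and then $p$, in $\Phi$, we obtain from \eqref{strictH} and \eqref{superH}
\[
b+H(p,\zeta+\beta D\rho(x))\ge\lambda,\qquad b+H(q,\zeta)\le0.
\]
Subtraction yields
\[
\lambda\le3L\beta+\frac{L|x-y|^2}{\eps}+|x-y|+\max_{\tau\in\K}|\psi(p,\tau)-\psi(q,\tau)|=3L\beta+o(1).
\]
This contradicts the choice of $\beta$. Hence $d\le0$.
\end{proof}

Proposition \ref{count} and Theorems \ref{cont}--\ref{comp} together give the announced result.

\begin{corollary}\label{main}
Under (A1)--(A3), the QVI \eqref{qvi} with terminal value $G_1$ has at most one viscosity solution that is bounded from below. If (U) also holds, then $v$ is continuous and is that solution. It has linear growth whenever $\psi$ and $G$ do.
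\end{corollary}

\begin{remark}
In \cite{EA} the length of the strings in $E$ is capped by a large multiple of $1+|x|$. This gives an operator $N'$ with $N\le N'\le N_1$, and Corollary \ref{main} holds for $N'$ as well. Indeed, a supersolution for $N'$ is one for $N$. A subsolution for $N'$ satisfies \eqref{obst} for single impulses, hence for all strings by iteration, so it is one for $N$. The proof of Theorem \ref{visc} applies to every operator between $N$ and $N_1$. Finally, strings longer than $G(x)/\alpha$ do not affect $G_1(x)$.
\end{remark}

\end{document}
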